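# Simultaneous Matchings in Convex Bipartite Graphs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G=(X\cup D,E)$ be a bipartite graph with $k$ constraint sets in $X$. A *simultaneous perfect matching* gives every node of $X$ a neighbour in $D$ so that nodes in a common constraint set get different neighbours. We study convex graphs, in which all neighbourhoods are intervals of $D$. This is the case that bounds consistency for $k$ AllDifferent constraints has to solve, and it is known to be polynomial for $k=2$. We show that it is NP-complete for $k=3$, and we classify every fixed pattern of overlaps between the constraint sets. The problem is polynomial if the pattern graph has no induced four-vertex path, dart or 4-wheel, and NP-complete otherwise. The same three graphs determine when a natural linear program decides feasibility. Maximising the number of matched nodes in a convex graph is NP-hard already for $k=2$, but has a polynomial-time approximation scheme for every fixed $k$. Our reduction also applies to unit-time multiprocessor tasks with release dates, on dedicated or parallel processors. Minimising the maximum lateness is strongly NP-hard on three processors, and minimising the number of late tasks is strongly NP-hard on two.

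## 1 Introduction

A single AllDifferent constraint can be propagated completely in polynomial time, because its solutions are bipartite matchings. Most models contain several such constraints on overlapping sets of variables. Elbassioni, Katriel, Kutz and Mahajan [6] introduced simultaneous matchings in order to treat them together. They proved that with only two constraints, deciding solvability is NP-complete and maximising the number of assigned variables is APX-hard. Madarasi [12] later studied a capacitated generalisation.

When complete propagation is too expensive, solvers use *bounds consistency*. Each domain is replaced by the smallest interval containing it, and one asks whether each endpoint extends to a solution within these intervals. Bessiere, Katsirelos, Narodytska, Quimper and Walsh [3] showed that this restores tractability for two AllDifferent constraints. (Their Hall-type condition for arbitrary graphs turned out to be incorrect [9]. Section 2.4 includes a proof of the interval case.) Fellows et al. [8] examined how interval domains interact with parameters such as domain size and scope size. For an unbounded number of constraints, the interval case contains graph colouring [6]. We know of no earlier result that settles it for any fixed $k\ge3$.

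The same question arises in scheduling. Read values as time slots and constraint sets as processors. A variable is then a unit-time task with a time window that needs a prescribed set of *dedicated* processors [10]. With *parallel* processors, only the number of processors, the task's *size*, is prescribed. Baptiste and Schieber [1] solved the parallel problem for tasks that need either one processor or all of them, and Dürr and Hurand [5] reduced that case to shortest paths. This covers two processors. To our knowledge, three processors have remained open in both models.

We call the elements of $X$ *variables* and those of $D=\{1,\dots,d\}$ *values*. An instance is *convex* if the neighbourhood, or *domain*, of each variable is an interval. Every variable lies in some constraint set.

Overlaps are described by a finite graph $H$. An instance has *pattern* $H$ if each variable is labelled with a vertex of $H$, its *type*, and two variables lie in a common constraint set exactly when their types are equal or adjacent. A type need not be used. With constraint sets $X_1,\dots,X_k$, we may take the type of $x$ to be $\{i:x\in X_i\}$ and make intersecting types adjacent. We write $12$ for $\{1,2\}$, and so on. Conversely, every graph is a pattern, with one constraint set for each maximal clique.

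For each fixed $H$ we consider two problems.

**CONVEX-SIM-P-MATCH$(H)$**
Input: a convex instance with pattern $H$.
Feasible solution: a value for every variable, taken from its domain, such that variables of equal or adjacent types get different values.
Output: a feasible solution, or the answer that none exists.

**CONVEX-SIM-MATCH$(H)$**
Input: as above.
Feasible solution: as above, except that variables may stay unassigned.
Output: a feasible solution with the most assigned variables.

Three patterns play a special role:

- the *path*, with types $1,12,23,3$;
- the *dart*, with types $123,12,1,2,3$;
- the *wheel*, a 4-cycle $r,s,r',s'$ together with a hub $o$ adjacent to all four.

Call $H$ *tame* if it contains none of these as an induced subgraph.

In Section 2 we prove that CONVEX-SIM-P-MATCH$(H)$ is polynomial for tame $H$ and NP-complete for every other $H$. In particular, bounds consistency for three AllDifferent constraints is NP-hard. Section 3 gives an approximation scheme for CONVEX-SIM-MATCH$(H)$ for every $H$, and shows that the exact problem is NP-hard unless $H$ is a disjoint union of cliques. The scheduling results appear alongside. Section 4 shows, without complexity assumptions, that the tame patterns are exactly those for which a linear relaxation decides feasibility.

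## 2 NP-completeness of CONVEX-SIM-P-MATCH for $k\ge3$

Our main result is the following dichotomy.

**Theorem 1.** *Let $H$ be a fixed graph. If $H$ is tame, then CONVEX-SIM-P-MATCH$(H)$ can be solved in polynomial time. Otherwise, deciding its feasibility is NP-complete.*

**Corollary 1.** *Bounds consistency for a conjunction of AllDifferent constraints with a fixed pattern $H$ can be enforced in polynomial time if $H$ is tame, and is NP-hard to enforce otherwise. It is NP-hard for three constraints, even when $X_1\cap X_3=\emptyset$ and $X_2\subseteq X_1\cup X_3$.*

Indeed, an endpoint is tested by shrinking one domain to it, and enforcing bounds consistency on a convex instance fails exactly when there is no solution. The last case of the corollary is the path.

The obstacle to a hardness proof is that an interval cannot skip values. A variable meant to link two distant gadgets may settle anywhere between them. We deal with this by making the instance so tight that every gadget is filled exactly, and by giving the linking variables of each type nested domains. Nested time windows were also used to carry information by Elffers and de Weerdt [7], for a single machine with two job lengths.

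### 2.1 Layered formulas

We start from the following problem, which is NP-complete by a theorem of de Berg and Khosravi [2].

**PLANAR MONOTONE RECTILINEAR 3-SAT:**
Instance: a formula whose clauses have at most three literals, all positive or all negative, with a crossing-free drawing. The variables lie on a horizontal line, the positive clauses above it and the negative clauses below it. Each clause is joined to its variables by vertical *legs*.
Decision problem: Is the formula satisfiable?

A *layered formula* consists of linearly ordered sets $V_0,V_1,\dots$ of Boolean *nodes*, with two kinds of constraints.

- An *arc* $u\to v$ goes from one layer to the next and requires $u\le v$. Arcs do not cross: there are no arcs $u\to v$ and $u'\to v'$ between the same layers with $u$ before $u'$ and $v'$ before $v$.
- A *triple* consists of three consecutive nodes of a layer, and triples are disjoint. In an even layer, a triple has no incoming arcs and must contain a 1. In an odd layer, it has no outgoing arcs and must contain a 0.

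**Lemma 1.** *Satisfiability of layered formulas is NP-hard.*

**Proof.** Take a drawn formula, and duplicate legs until each clause has three. Order the positive legs from left to right. The legs of two clauses do not interleave, so a clause of smallest span has consecutive legs. Removing such clauses one at a time gives an order $C_1,\dots,C_p$ of the positive clauses. The negative clauses are ordered as $C'_1,\dots,C'_q$ in the same way. We form the layers as follows.

- For $0\le j<p$, each of $V_{2j}$ and $V_{2j+1}$ has a node for every leg of $C_{p-j},\dots,C_p$. The legs of $C_{p-j}$ form a triple in $V_{2j}$.
- The layer $V_{2p}$ has a node for every variable.
- For $1\le j\le q$, the layer $V_{2p+2j-1}$ has a node for every leg of $C'_j,\dots,C'_q$, and the legs of $C'_j$ form a triple in it. The layer $V_{2p+2j}$ has a node for every leg of $C'_{j+1},\dots,C'_q$.

All layers are ordered from left to right. Arcs join the copies of a leg in consecutive layers. They also lead from the positive legs in $V_{2p-1}$ to their variables, and from the variables to their negative legs in $V_{2p+1}$. No two arcs cross.

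Along the arcs, a positive leg is at most its variable and a negative leg is at least its variable. So a solution of the layered formula satisfies all clauses. Conversely, given a satisfying assignment, give every node the value of its variable. $\square$

### 2.2 Linking gadgets by nested domains

To cover the scheduling problems as well, we allow more general conflicts. A *load rule* is a finite set of types with a family of *admissible* multisets of types, closed under taking sub-multisets. A *partial solution* assigns some variables to values in their domains so that the types on each value form an admissible multiset. For a pattern $H$, the admissible multisets are the stable sets of $H$. New variables can be *added* to a partial solution as long as all values stay admissible. A *cut* is a gap between two consecutive values.

Three types $(a,b,c)$ form a *switch* if $\{b\}$ and $\{a,c\}$ are admissible, while
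$$\{a,b\},\quad\{b,b\},\quad\{b,c\},\quad\{a,a,c\}$$
are not. We allow $c=a$. In a pattern, every induced path $a,b,c$ is a switch.

Fix a switch. A *cell* consists of two values and a variable of type $c$ whose domain is this pair. Once that variable is assigned, at most one $b$ can be added. If a $b$ is added, there is room for exactly one $a$, on the other value. The order of $a$ and $b$ will store one bit.

A *clause gadget* is a convex instance with three cuts, numbered from left to right, and integers $\delta,\tau,\theta_1,\theta_2,\theta_3$. Every partial solution must leave at least $\delta$ variables unassigned. The partial solutions that leave exactly $\delta$ must have the following properties, where $m_i$ counts the added $a$'s to the left of cut $i$.

- **(C1)** No $b$ can be added, and at most $\tau$ variables of type $a$ can be added.
- **(C2)** It is impossible to add $a$'s so that $m_i\ge\theta_i$ for all three $i$.
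- **(C3)** For each $i$, one of these partial solutions admits $\tau$ added $a$'s with $m_i\ge\theta_i-1$ and with $m_j\ge\theta_j$ for $j\ne i$.

**Lemma 2.** *Fix a load rule with a switch and a clause gadget. From a layered formula with $f$ triples, one can construct a convex instance in polynomial time such that the formula is satisfiable if and only if some partial solution leaves at most $\delta f$ variables unassigned.*

**Proof.** *Layout.* We arrange the layers on both sides of a central cut:
$$\cdots\ V_4\quad V_2\quad V_0\ \Big|\ V_1\quad V_3\quad V_5\ \cdots$$
Each layer is written from the centre outwards. A triple becomes a clause gadget, mirrored if it is on the left, and its three nodes correspond to the three cuts. Every other node becomes a cell and corresponds to the cut in the middle of that cell.

For a node $u$, consider the cells and gadgets that lie entirely between the centre and the cut of $u$. Let $\beta(u)$ be the number of these cells, and $\gamma(u)$ the number of these gadgets. Put
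$$\alpha(u)=\begin{cases}\beta(u)+\tau\gamma(u)&\text{if $u$ is a cell,}\\ \beta(u)+\tau\gamma(u)+\theta_i-1&\text{if $u$ is cut $i$ of a gadget.}\end{cases}$$

*Demands.* Let $N$ be the total number of cells. We place the following demands on intervals.

1. The whole line demands $N+\tau f$ variables of type $a$ and $N$ of type $b$.
2. For an arc $u\to v$ leaving an even layer, the interval between the cuts of $u$ and $v$ demands $\alpha(u)+\alpha(v)+1$ variables of type $a$.
3. For an arc $u\to v$ leaving an odd layer, that interval demands $\beta(u)+\beta(v)+1$ variables of type $b$. Here both $u$ and $v$ are cells.

For each of the two types, these intervals form a chain $I_1\subseteq I_2\subseteq\cdots$. This is because arcs between the same layers do not cross, and arcs of the same type between later layers have both ends further out.

Let $e_j$ be the largest demand on $I_1,\dots,I_j$, and let $e_0=0$. We create $e_j-e_{j-1}$ variables of the given type with domain $I_j$, and call them *wires*. If all wires are assigned, every demand is met by wires. Conversely, suppose that places for added $a$'s and $b$'s have been reserved so that every demand is met. Then $I_j$ contains at least $e_j$ places of the given type, so the wires can be assigned to places from the innermost interval outwards.

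*Soundness.* Suppose that at most $\delta f$ variables are unassigned. Then every gadget leaves exactly $\delta$ unassigned, and all other variables are assigned. A gadget takes no $b$-wire and a cell takes at most one. By demand 1, every cell takes exactly one. So each cell takes at most one $a$-wire and each gadget at most $\tau$. By demand 1 again, these bounds are all attained.

Let $A(u)$ and $B(u)$ count the $a$-wires and $b$-wires between the centre and the cut of $u$. Call $u$ *high* if $A(u)>\alpha(u)$. The exact counts give three facts.

- At cut $i$ of a gadget we have $A(u)-\alpha(u)=m_i-\theta_i+1$. By (C2), the three nodes of a triple are not all high.
- By demand 2, an arc leaving an even layer has a high end.
- At a cell, $B(u)=\beta(u)$ if $u$ is high, and $B(u)=\beta(u)+1$ otherwise. By demand 3, an arc leaving an odd layer does not have two high ends.

Give a node in an odd layer the value 1 exactly when it is high. Give a node in an even layer the value 0 exactly when it is high. The three facts are then precisely the constraints of the layered formula.

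*Completeness.* Given a solution of the formula, use the same correspondence to declare nodes high. In a high cell, reserve an $a$-place on the inner value and a $b$-place on the outer one. In any other cell, do the opposite. The cell's own variable shares the value of the $a$-place. In each gadget, choose a cut $i$ whose node is not high, and reserve $\tau$ places as in (C3).

Now let $A$ and $B$ count places. We have $A(u)\ge\alpha(u)$ at all nodes, and $A(u)\ge\alpha(u)+1$ at high nodes. At cells we have $B(u)\ge\beta(u)$, and $B(u)=\beta(u)+1$ unless $u$ is high. All demands are therefore met, and the wires can be assigned. $\square$

### 2.3 Forks

We obtain clause gadgets from a smaller device. A *fork* is a convex instance whose values are divided into three parts by two cuts. Write $(n_1,n_2,n_3)$ for the numbers of $a$'s added in the three parts to a solution that assigns all variables. We require the following.

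- **(F1)** No solution has room for a $b$ or a $c$, and $n_1+n_2+n_3\le2$ always.
- **(F2)** If $n_1\ge1$, then $n_1=1$ and $n_2=0$.
- **(F3)** Both $(1,0,1)$ and $(0,2,0)$ occur.

**Lemma 3.** *If a switch has a fork, then it has a clause gadget with $\delta=0$.*

**Proof.** Write down, in this order, a new value $u$, a copy $F$ of the fork, a new value $v$, and a second copy $F'$. Introduce one variable of type $b$ and one of type $c$, both with domain $[u,v]$. Introduce also a variable of type $a$, the *link*, whose domain consists of $v$ and the first part of $F'$. Use both cuts of $F$ and the second cut of $F'$, and set
$$(\theta_1,\theta_2,\theta_3)=(1,2,4),\qquad\tau=4.$$

By (F1), the new $b$ and $c$ occupy $u$ and $v$ in some order. No further $b$ fits anywhere. There is room for one $a$ with the new $c$ and for at most two in each fork, and the link takes one of these places. This proves (C1).

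If the new $b$ is on $u$, then (F2) for $F$ rules out having both $m_1\ge1$ and $m_2\ge2$. If it is on $v$, the link lies in the first part of $F'$. By (F2), no other $a$ is added in the first two parts of $F'$, so $m_3\le3$. This proves (C2).

For (C3), first put the new $c$ and the link on $v$, and add $(0,2,0)$ to $F'$. The two choices of (F3) for $F$ give $(m_1,m_2,m_3)=(0,2,4)$ and $(1,1,4)$. Next, put the new $c$ on $u$ and add an $a$ there. Use $(1,0,1)$ in both forks, with the link taking the first place of $F'$. This gives $(2,2,3)$. Four $a$'s are added in each case. $\square$

**Proof of the hardness in Theorem 1.** Membership in NP is clear. Since types may be left unused, Lemmas 1–3 reduce our task to finding a fork for the path, the dart and the wheel. Below, a solution is written as the list of values of the variables, in the order in which they are introduced.

*The path.* Let $(a,b,c)=(23,12,1)$. Use the values $1,\dots,6$, with cuts after 2 and 5, and these variables:

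| type | domains |
|---|---|
| $12$ | $[2,3]$, $[4,5]$, $[1,6]$ |
| $1$ | $[1,2]$, $[3,4]$, $[5,6]$ |
| $3$ | $\{1\}$, $\{4\}$ |

The six variables of types $12$ and $1$ occupy all six values, so no $b$ or $c$ fits. An $a$ fits exactly on the values that hold type $1$, other than the values 1 and 4. The values 2 and 3 cannot both hold type $1$, so at most two $a$'s fit.

If an $a$ is added in the first part, then type $1$ is on value 2. This forces type $12$ onto 3, type $1$ onto 4, and type $12$ onto 5. So the second part has no room.

The solution $(3,5,1;\,2,4,6;\,1,4)$ has room on 2 and 6. The solution $(2,4,6;\,1,3,5;\,1,4)$ has room on 3 and 5.

*The dart.* Let $(a,b,c)=(1,123,2)$. Use the values $1,\dots,5$, with cuts after 1 and 4, and these variables:

| type | domains |
|---|---|
| $123$ | $[1,2]$, $[3,4]$ |
| $2$ | $[1,2]$, $[4,5]$ |
| $3$ | $[2,3]$ |
| $12$ | $[1,5]$ |

The five variables of types $123$, $2$ and $12$ occupy all values, so no $b$ or $c$ fits. An $a$ fits exactly on the two values that hold type $2$.

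If type $2$ is on value 1, this forces type $123$ onto 2, type $3$ onto 3, type $123$ onto 4, and type $2$ onto 5. So the second part has no room.

The solution $(2,4;\,1,5;\,3;\,3)$ has room on 1 and 5. The solution $(1,3;\,2,4;\,2;\,5)$ has room on 2 and 4.

*The wheel.* Let $(a,b,c)=(r,o,r')$. Use the values $1,\dots,5$, with cuts after 2 and 4, and these variables:

| type | domains |
|---|---|
| $r'$ | $[2,3]$, $[4,5]$ |
| $s$ | $[1,2]$, $[4,5]$ |
| $s'$ | $[2,4]$ |
| $o$ | $[1,5]$ |

The five variables of types $r'$, $s$ and $o$ occupy all values, so no $b$ or $c$ fits. The variable of type $s'$ must share a value with one of type $s$. An $a$ fits exactly on the two values that hold type $r'$.

If type $r'$ is on value 2, the first $s$ is on 1. Then $s'$ and the second $s$ are on 4, and the second $r'$ is on 5. So the second part has no room.

The solution $(2,5;\,1,4;\,4;\,3)$ has room on 2 and 5. The solution $(3,4;\,2,5;\,2;\,1)$ has room on 3 and 4.

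In each case (F1)–(F3) hold. $\square$

**Multiprocessor tasks.** Consider unit-time tasks with integer release dates and due dates. Start times can be rounded down to integers, since tasks rounded to the same slot were already running at a common instant. So all due dates can be met exactly when the corresponding convex instance has a solution.

**Proposition 1.** *For every fixed $m\ge3$, the problems $Pm\mid \mathit{fix}_j,r_j,p_j=1\mid L_{\max}$ (dedicated processors) and $Pm\mid \mathit{size}_j,r_j,p_j=1\mid L_{\max}$ (parallel processors) are strongly NP-hard.*

**Proof.** All numbers in our construction are polynomially bounded. The dedicated case is Theorem 1 for the path.

For parallel processors it suffices to treat $m=3$, as further processors can be filled by tasks of size 1 with single-slot windows. The types are the sizes $1,2,3$, and a multiset is admissible if its sum is at most 3. Then $(a,b,c)=(1,3,2)$ is a switch. We claim that the following instance on the values $1,\dots,6$, with cuts after 1 and 4, is a fork.

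| size | domains |
|---|---|
| 3 | $[1,2]$, $[3,6]$ |
| 2 | $[2,3]$, $[1,6]$, $[1,6]$ |
| 1 | $\{4\}$, $[3,4]$, $\{5\}$, $[5,6]$ |

The second task of size 3 is on value 3 or 6. Accordingly, value 4 or 5 holds two tasks of size 1. The tasks of size 2 need the three remaining values. Thus every value has load at least 2. The total load is 16 out of 18, so (F1) holds.

If value 1 has room, the first task of size 3 is on 2. The first task of size 2 is then on 3, and the second task of size 3 is on 6. One of the two spare units is therefore on value 5, which gives (F2).

The solution $(2,6;\,3,1,4;\,4,3,5,5)$ has room on 1 and 5. The solution $(1,3;\,2,5,6;\,4,4,5,6)$ has room on 2 and 4. This gives (F3), and Lemmas 1–3 apply. $\square$

### 2.4 Tame patterns

**Lemma 4.** *Every component of a tame graph splits into a nonempty set $L$ and a possibly empty set $R$, such that each of $L$ and $R$ induces a disjoint union of cliques and all edges between $L$ and $R$ are present.*

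**Proof.** We use Seinsche's theorem [13]: if a graph on at least two vertices has no induced four-vertex path, then it or its complement is disconnected.

A component with at least two vertices thus splits into sets $K_1,\dots,K_t$ with $t\ge2$, namely the components of its complement. All edges between different $K_i$ are present. By the same theorem, each $K_i$ with more than one vertex induces a disconnected graph.

Suppose that $K_i$ contains an induced three-vertex path. Together with a vertex from another component of $K_i$ and a vertex outside $K_i$, this path forms a dart. So every $K_i$ induces a disjoint union of cliques.

If two of the $K_i$ have more than one vertex, then $t=2$. Otherwise a nonadjacent pair from each, together with a vertex from a third set, would form a wheel. In all cases we may let $L$ be a largest $K_i$ and $R$ the rest. $\square$

**Proof of the polynomial case of Theorem 1.** The method is that of [1, 3, 5]. Components of $H$ are independent, so consider one, with sides $L$ and $R$. A value can serve only one side, and different cliques of the same side do not interact.

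Let $y_t$ be the number of values in $[1,t]$ given to $L$, with $y_0=0$. For a maximal clique $Q$ of one side, let $n_Q(s,t)$ count the variables with type in $Q$ and domain inside $[s+1,t]$. With interval domains, Hall's condition need only be checked on intervals. Hence a solution exists exactly when the system
$$\begin{aligned}
0\le y_t-y_{t-1}&\le1,\\
y_t-y_s&\ge n_Q(s,t)&&(Q\subseteq L,\ s<t),\\
y_t-y_s&\le t-s-n_Q(s,t)&&(Q\subseteq R,\ s<t)
\end{aligned}\tag{1}$$
has an integer solution. These are difference constraints with integer bounds, so the Bellman–Ford algorithm solves them. One bipartite matching for each $Q$ then gives the assignment. $\square$

## 3 Approximability

We turn to maximising the number of assigned variables. On arbitrary graphs this is APX-hard for $k=2$ [6]. On convex graphs it remains NP-hard, but becomes approximable to any precision.

### 3.1 An approximation scheme for constant $k$

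**Theorem 2.** *If $H$ has $h$ vertices, then CONVEX-SIM-MATCH$(H)$ can be approximated within a factor of $1-\varepsilon$ in time $g(h,\varepsilon)\cdot\mathrm{poly}(|X|+d)$, for some function $g$.*

The theorem is about unit weights, since edge weights 0 and 1 on a complete bipartite graph can encode any graph. The proof uses a division into blocks in the spirit of Chuzhoy, Ostrovsky and Rabani [4], and vertex rounding as in Lenstra, Shmoys and Tardos [11].

**Proof.** We first arrange that $\mathrm{Opt}\ge d$. Take a maximum matching of $G$ and a minimum vertex cover $X_0\cup D_0$. By König's theorem, the matching sends $X_0$ into $D\setminus D_0$ and $D_0$ into $X\setminus X_0$. The variables outside $X_0$ have their domains in $D_0$. We may therefore assign $X_0$ as in the matching and continue with the convex instance on $X\setminus X_0$ and $D_0$. Its optimum is at least $|D_0|$.

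Let $q=\lceil(2h^2+4h+1)/\varepsilon\rceil$. If $d\le q^{3q}$, we try every choice of a stable set for each value and solve one matching problem per type. Assume now that $d>q^{3q}$.

For $\ell=q^{3i}$ with $0\le i<q$, call a variable *short* if its domain has at most $\ell$ values, and *long* if it has more than $q^3\ell$. For some $i$, a fixed optimal solution assigns at most $\mathrm{Opt}/q$ variables that are neither. We try all $i$ and discard such variables.

Cut $D$ into *blocks* of $q\ell$ values, and collect these into *groups* of $q$ consecutive blocks. The last block and the last group may be smaller. There are at most $2d/(q^2\ell)$ groups. Discard the short variables whose domains cross a block boundary. The optimal solution assigns at most $2h\ell$ of them per boundary, and so at most $2hd/q$ in total.

A *plan* for a block marks some (value, type) pairs as used or reserved, so that the marked types on each value form a stable set. Its *profit* is the largest number of the block's short variables that can be matched to used pairs. The number of plans depends only on $h$ and $q$.

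Consider the following linear program. Each block chooses a convex combination of its plans. Each long variable distributes at most one unit among the groups that meet its domain. For each group and type, the amount received may not exceed the average number of reserved pairs. The objective is the total average profit plus the total amount distributed. Its optimum is at least $\mathrm{Opt}-\mathrm{Opt}/q-2hd/q$.

Fix the distribution of the long variables in an optimal solution. For each group, what remains is a linear program with one equation per block and $h$ further inequalities. At an optimal vertex, at most $h$ blocks use more than one plan. Leave these blocks empty. The profit and the reservations of a plan sum to at most $hq\ell$, so the total loss is at most
$$h\cdot hq\ell\cdot\frac{2d}{q^2\ell}=\frac{2h^2d}{q}.$$
By integrality of bipartite flows, we can now match long variables to reserved pairs of their own types, in groups that meet their domains, without further loss.

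It remains to move these variables into their domains. Fix a type, and let $Y$ be any set of the matched long variables of that type. The union $U$ of their domains consists of at most $d/(q^3\ell)$ maximal intervals. Every member of $Y$ is matched within distance $q^2\ell$ of $U$. Hence $U$ contains at least $|Y|-2d/q$ reserved pairs of the type. By the defect form of Hall's theorem, all but $2d/q$ of the matched long variables of this type can be rematched inside their domains.

The overall loss is at most $(1+2h+2h^2+2h)\,\mathrm{Opt}/q\le\varepsilon\,\mathrm{Opt}$. $\square$

### 3.2 NP-hardness for $k\ge2$

**Theorem 3.** *CONVEX-SIM-MATCH$(H)$ is polynomial if $H$ is a disjoint union of cliques, and NP-hard otherwise. In particular, it is NP-hard for two constraint sets.*

**Proof.** In the first case, each clique gives an independent maximum matching problem. Otherwise $H$ has an induced path $a,b,c$, which is a switch. With two constraint sets, this path is $1,12,2$.

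We give a clause gadget on the values $1,\dots,6$. Take three variables of type $c$ with domains $[1,2]$, $[3,4]$, $[5,6]$. Take five of type $b$ with domains $\{1\}$, $\{3\}$, $\{5\}$, $[1,6]$, $[1,6]$. Put the cuts after 1, 3 and 5, and let
$$\delta=2,\qquad\tau=3,\qquad(\theta_1,\theta_2,\theta_3)=(1,2,3).$$

No two of these eight variables can share a value, so at least two stay unassigned. If exactly two do, every value is occupied. Then no $b$ fits, and an $a$ fits only where a $c$ is, at most one on each such value. This is (C1).

If $m_i\ge i$ for all $i$, the $c$'s are on 1, 3 and 5. The values 2, 4 and 6 would then all hold variables with domain $[1,6]$, of which there are only two. This proves (C2).

For (C3), put the $i$-th $c$ on value $2i$, and put the $b$ with domain $\{2i-1\}$ beside it. Put the other two $c$'s on their odd values, and the two $b$'s with domain $[1,6]$ on the remaining values. Adding an $a$ to each $c$ gives $m_i=i-1$ and $m_j=j$ for $j\ne i$. Lemmas 1 and 2 complete the proof. $\square$

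**Proposition 2.** *The problems $P2\mid \mathit{fix}_j,r_j,p_j=1\mid\sum U_j$ and $P2\mid \mathit{size}_j,r_j,p_j=1\mid\sum U_j$, which minimise the number of late tasks, are strongly NP-hard.*

**Proof.** Unassigned variables correspond to late tasks, which can run at the end. The dedicated case is Theorem 3. For two parallel processors, the sizes $(a,b,c)=(1,2,1)$ form a switch. The gadget above and its analysis remain valid word for word, because its variables of type $c$ have disjoint domains. $\square$

## 4 The polytope of a convex instance

Give each edge $xv$ a weight $z_{xv}\ge0$. For a type $T$, let $z(T,v)$ be the total weight that variables of type $T$ put on $v$. Let $\mathrm{STAB}(H)$ be the convex hull of the incidence vectors of the stable sets of $H$. We define the polytope $P$ of an instance by
$$\sum_v z_{xv}=1\quad(x\in X),\qquad\bigl(z(T,v)\bigr)_{T\in V(H)}\in\mathrm{STAB}(H)\quad(v\in D).$$

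For two constraint sets, this is the relaxation studied in [6], with all variables saturated. That relaxation is shown there to have vertices that are not even half-integral, already on complete bipartite graphs. For convex instances it nevertheless decides feasibility, and we can say exactly how far this extends.

**Theorem 4.** *A graph $H$ is tame if and only if every convex instance with pattern $H$ and $P\ne\emptyset$ has a solution that assigns all variables.*

**Proof.** Let $H$ be tame and let $z\in P$. Consider a component of $H$ with sides $L$ and $R$. For a clique $Q$, write $z(Q,v)=\sum_{T\in Q}z(T,v)$, and put
$$y_t=\sum_{v\le t}\ \max_{Q\subseteq L}z(Q,v).$$
If $Q\subseteq L$ and $Q'\subseteq R$ are cliques, then so is their union, and hence $z(Q,v)+z(Q',v)\le1$. Also, every clique $Q$ of either side satisfies $\sum_{s<v\le t}z(Q,v)\ge n_Q(s,t)$. It follows that $y$ satisfies (1). The bounds in (1) are integers, so $\lfloor y\rfloor$ satisfies it too, and the instance has a solution.

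Now let $H$ not be tame. Apply the construction of Section 2, with $\delta=0$, to the unsatisfiable formula $(x)\wedge(\neg x)$. The resulting instance has no solution.

Reserve places at random as in the completeness part of Lemma 2. Each cell is high with probability $1/2$, and each gadget chooses $i$ in (C3) uniformly. The expectation of $A(u)-\alpha(u)$ is $1/2$ at cells and at least $2/3$ at the cuts of gadgets. The expectation of $B(u)-\beta(u)$ at cells is $1/2$. So every demand is met in expectation.

Assign the variables of the cells and gadgets by averaging over these choices. Assign the wires fractionally to the expected places, from the innermost interval outwards. At each value, the resulting vector is dominated by an average of stable sets, and therefore lies in $\mathrm{STAB}(H)$. Hence $P\ne\emptyset$. $\square$
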